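\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Investment Equilibria in Virtual Renewable Energy Communities:\\
A Short Proof through Demand Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the classification, due to Awerkin, Falbo and Vargiolu, of the Nash equilibria of an investment game between a household and a biogas producer who share a self-consumption incentive. As in their model, demand is a geometric Brownian motion and the incentive expires at an independent exponential time.

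The marginal value of capacity is proportional to the probability that demand, observed at an exponential time, exceeds that capacity. Each member therefore tries to bring total capacity to a quantile of demand. The nine cases of the classification and their explicit formulas follow, without differential equations or stochastic calculus.

Two points of the original statement are made precise. The uniqueness of the sharing rule in its sixth case holds for interior equilibria, as in the original proof, and fails for general ones. The cases without a community use the rule that the household receives no incentive when the producer installs nothing.
\end{abstract}

\section{Introduction}

Renewable Energy Communities (RECs) are one of the ways in which the European Union involves consumers in the energy transition \cite{EU}. In the virtual framework used in Italy, members trade all their generation and consumption with the grid, and a public authority pays the community a tariff on the smaller of the two quantities. Each member pays for its own plant, but the tariff is earned jointly. The rule for dividing the tariff therefore affects what is built.

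Awerkin, Falbo and Vargiolu \cite{AFV} study this effect in a REC with two members. A coordinator gives a fraction $\beta$ of the incentive to a household and the rest to a biogas producer, and the two then choose their capacities non-cooperatively. The main mathematical result of that paper, Proposition 4.7, lists Nash equilibria of this game in nine cases, with closed formulas. Its proof starts from the expected incentive, viewed as a function of the initial demand and computed by solving a differential equation.

We work instead with the derivative of the incentive with respect to capacity. An additional unit of capacity earns the tariff exactly while demand exceeds what is already installed, so this derivative is a multiple of a tail probability. Its monotonicity determines the form of the equilibria, and inverting it gives the formulas.

Section 2 discusses earlier work and compares the two proofs. Section 3 recalls the profits of the members outside a REC. Section 4 sets up the game and states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in the Appendix and use no result of \cite{AFV}.

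\section{Bibliography review}

The division of the gains of a REC has often been treated as a cooperative game, for example in \cite{Abada,MMM}. Non-cooperative models have been used for scheduling within a community \cite{Sadoine} and for competition in capacity and price between renewable producers \cite{LSZ}. The model considered here and the classification of its equilibria come from \cite{AFV}, which is also the starting point of the thesis \cite{Severino}. We know of no proof of the classification by a route other than that of \cite{AFV}.

Our argument combines three classical ideas. The first is the critical fractile of the newsvendor problem, commonly traced to \cite{AHM}: when cost is linear and revenue is proportional to the minimum of stock and demand, the optimal stock is a quantile of demand.

The second comes from the private provision of public goods \cite{BBV}. In the quasi-linear model of Varian \cite{Varian}, each agent has a preferred total level of the good and contributes whatever the other leaves missing. Our best responses are these reaction functions with an upper bound added. Proposition \ref{all} is the corresponding form of the fact that the agent with the higher preferred level provides the good.

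The third is that a geometric Brownian motion observed at an independent exponential time has a double Pareto law \cite{Reed,RJ}. Gerber, Shiu and Yang \cite{GSY} use this law to value payments made at a random time. We include its standard derivation by partial fractions.

\subsection{Main contribution}

Our contribution is to show that these ideas give the whole classification of \cite{AFV} and make most of the steps of its proof unnecessary.

In \cite{AFV}, a second-order differential equation is solved on two regions, and four constants are fixed by boundary and smooth-pasting conditions. The candidate is verified with It\^o's formula, a square-integrability estimate and a limit at infinity. Its concavity in the capacities is left to be checked from the formula. Each player's problem is then solved on each region, and the matching of the two best responses is again treated region by region.

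Here, Tonelli's theorem and one partial fraction decomposition replace the differential equation and its verification. No concavity check is needed, because a tail probability decreases. A single sign argument gives both best responses. Finally, the distinguished share $\beta_n$ of the sixth case comes from the equation $g_h/\beta=g_b/(1-\beta)$ between the unit profits of Section 3, in which the law of demand does not appear.

The argument does not use the simplifying assumption of \cite{AFV} that initial demand is below the maximal total capacity. With a few more lines it also gives all pure equilibria of the investment game (Proposition \ref{all}). Two points in the wording of the original statement need qualification, and Remark \ref{reading} explains them.

\section{Individual investment decisions}

We keep the model of \cite{AFV}. The selling price $X_v$ and purchase price $X_c$ of electricity, the gas price $P$ and the household's demand $D$ are geometric Brownian motions with positive initial values $x_v,x_c,p,d$. In particular,
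\[
D(t)=d\,e^{\mu_d t+\sigma_d W_d(t)},\qquad \mu_d\in\mathbb R,\quad \sigma_d>0.
\]
The other three processes have the same form, with indices $v,c,p$. The correlation of the Brownian motions $W_c$ and $W_d$ is $\rho_c$, and the discount rate is $r>0$.

At time zero the household installs a photovoltaic capacity $y_h\in[0,\theta_h]$ and the producer installs a turbine of capacity $y_b\in[0,\theta_b]$, where $0<\theta_h,\theta_b<\infty$. We call such a pair \emph{feasible}. Outside a REC their profits are
\begin{align*}
J_h^0(y_h)&=\E\int_0^\infty e^{-rt}\big(\alpha y_hX_v(t)-X_c(t)D(t)\big)\,dt-c_hy_h,\\
J_b^0(y_b)&=\E\int_0^\infty e^{-rt}\big(\gamma y_bX_v(t)+(bK_g-y_b)P(t)\big)\,dt-c_by_b.
\end{align*}
Here $\alpha,\gamma$ are efficiency factors, $c_h,c_b$ are unit costs and $bK_g$ is the gas output.

\begin{assumption}\label{rates}
The rates $r_k:=r-\mu_k-\sigma_k^2/2$, for $k\in\{v,c,p,d\}$, and $r_{cd}:=r_c+r_d-r-\rho_c\sigma_c\sigma_d$ are positive.
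\end{assumption}

Integrating the lognormal means gives
\[
J_h^0(y_h)=g_hy_h-\frac{x_cd}{r_{cd}},\qquad J_b^0(y_b)=g_by_b+\frac{pbK_g}{r_p},
\]
with unit profits
\[
g_h:=\frac{\alpha x_v}{r_v}-c_h,\qquad g_b:=\frac{\gamma x_v}{r_v}-\frac{p}{r_p}-c_b .
\]
For a member $i\in\{h,b\}$ acting alone, it is thus optimal to install $\theta_i$ if $g_i\ge0$ and nothing if $g_i<0$.

\section{The model for a virtual Renewable Energy Community}

\subsection{Sharing rule and capacity decisions}

The community receives a tariff $Z>0$ on its self-consumption $\min\{D(t),y_h+y_b\}$ until a random time $\tau$.

\begin{assumption}\label{tau}
The time $\tau$ is exponential with parameter $\lambda>0$ and is independent of $W_d$.
\end{assumption}

Assumptions \ref{rates} and \ref{tau} are those of \cite{AFV}, and they hold throughout. For $\beta\in(0,1)$, let $s_h:=\beta$ and $s_b:=1-\beta$ be the two shares. The \emph{investment game} $G$ has payoffs
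\begin{equation}\label{payoff}
J_i(y_h,y_b):=J_i^0(y_i)+s_iZ\,w(y_h+y_b),\qquad
w(y):=\E\int_0^\tau e^{-rt}\min\{D(t),y\}\,dt .
\end{equation}
An \emph{equilibrium} is a feasible pair in which each capacity maximizes its owner's payoff, given the other capacity. It is \emph{interior} if $0<y_i<\theta_i$ for both members.

The producer has no demand of its own, so in \cite{AFV} an equilibrium \emph{creates the community} when $y_b>0$. If the producer chooses $y_b=0$, the household receives no incentive. We express this rule by a game $\widehat G$, which differs from $G$ only in that the household's payoff is $J_h^0(y_h)$ when $y_b=0$. A deviation by the household leaves $y_b$ unchanged, so $G$ and $\widehat G$ have the same equilibria with $y_b>0$.

\subsection{Lower-level problem: equilibria between the members}

\subsubsection{Preliminary results}

Put $R:=r+\lambda$, and define $m_1<0<m_2$ by the factorization
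\begin{equation}\label{roots}
R-\mu_dz-\tfrac12\sigma_d^2z^2=\tfrac12\sigma_d^2(z-m_1)(m_2-z).
\end{equation}
The roots are real and have opposite signs because $R>0$. Let $a:=-m_1/(m_2-m_1)\in(0,1)$. To state the results in their original form we also need the constants of \cite{AFV},
\[
B_1:=\frac{m_1(\mu_d+\sigma_d^2/2)-R}{R(r_d+\lambda)(m_2-m_1)},\qquad
C_1:=\frac{m_2(\mu_d+\sigma_d^2/2)-R}{R(r_d+\lambda)(m_2-m_1)} .
\]

\begin{lemma}\label{tail}
For $y\ge0$ we have $w'(y)=S(y)/R$, where
\begin{equation}\label{S}
S(y)=\begin{cases}1-(1-a)(y/d)^{-m_1}, & 0\le y\le d,\\ a\,(y/d)^{-m_2}, & y\ge d.\end{cases}
\end{equation}
The function $S$ is continuous and decreases strictly from $1$ to $0$, with $S(d)=a$. Moreover, $m_2>1$ and
\begin{equation}\label{constants}
RB_1(1-m_2)=a,\qquad RC_1(m_1-1)=1-a .
\end{equation}
\end{lemma}

\begin{remark}
The closed form of $w$ in \cite[Lemma 4.1]{AFV} is not needed below, but it follows by integrating \eqref{S}. From $w(0)=0$ we get $w(y)=y/R+C_1d^{m_1}y^{1-m_1}$ for $y\le d$. By monotone convergence, $w(\infty)=\int_0^\infty e^{-Rt}\,\E D(t)\,dt=d/(r_d+\lambda)$, which gives $w(y)=d/(r_d+\lambda)+B_1d^{m_2}y^{1-m_2}$ for $y\ge d$.
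\end{remark}

\subsubsection{The members' best responses}

For a given $\beta$, member $i$ is of exactly one of three types:
\begin{itemize}
\item type P (investment is profitable by itself), if $g_i\ge0$;
\item type I (investment depends on the incentive), if $g_i<0<g_i+Zs_i/R$;
\item type U (investment is unprofitable), if $g_i+Zs_i/R\le0$.
\end{itemize}
Define the threshold shares
\[
\bar s_i:=\frac{-g_i}{ZB_1(1-m_2)},\qquad \beta_h:=\bar s_h,\qquad \beta_b:=1-\bar s_b .
\]
The \emph{target} of member $i$ is
\begin{equation}\label{target}
Y_i:=\begin{cases}
+\infty & \text{for type P},\\[2pt]
0 & \text{for type U},\\[2pt]
d\,(s_i/\bar s_i)^{1/m_2} & \text{for type I with } s_i>\bar s_i,\\[4pt]
d\left(\dfrac{g_i/\bar s_i+Z/R}{g_i/s_i+Z/R}\right)^{1/m_1} & \text{for type I with } s_i\le\bar s_i .
\end{cases}
\end{equation}
We write $[x]_i:=\max\{\min\{x,\theta_i\},0\}$, and $j$ denotes the member other than $i$.

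\begin{proposition}\label{best}
In the game $G$, the unique best response of member $i$ to $y_j$ is $[Y_i-y_j]_i$. For a member of type I,
\begin{equation}\label{fractile}
S(Y_i)=\kappa_i:=-\frac{Rg_i}{Zs_i},
\end{equation}
and $Y_i-d$ has the same sign as $s_i-\bar s_i$.
\end{proposition}

\begin{remark}
The number $\kappa_i$ is the utilization rate at which an additional unit of capacity breaks even for member $i$. The member adds capacity until the utilization of the last unit falls to $\kappa_i$, or until its own bound is reached.
\end{remark}

\subsubsection{Nash equilibria}

We can now state the classification of \cite[Proposition 4.7]{AFV}, with the original numbering of the cases.

\begin{theorem}\label{main}
Let Assumptions \ref{rates} and \ref{tau} hold, and fix $\beta\in(0,1)$. An equilibrium $(y_h^*,y_b^*)$ creates the community if and only if $g_b+Z(1-\beta)/R\ge0$, $y_h^*\ge0$ and $y_b^*>0$. The first inequality is then strict.

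\medskip\noindent
\textbf{Cases 1--5.} Each pair below is the unique equilibrium of $G$. When $y_b^*>0$ it is also an equilibrium of $\widehat G$.
\begin{center}
\upshape
\begin{tabular}{ccccc}
\hline
Case & Household & Producer & $y_h^*$ & $y_b^*$\\
\hline
1 & P & P & $\theta_h$ & $\theta_b$\\
2 & U & P & $0$ & $\theta_b$\\
3 & I & P & $[Y_h-\theta_b]_h$ & $\theta_b$\\
4 & P & I & $\theta_h$ & $[Y_b-\theta_h]_b$\\
5 & U & I & $0$ & $[Y_b]_b$\\
\hline
\end{tabular}
\end{center}
The third line of \eqref{target} gives subcases 3.1 ($\beta>\beta_h$) and 4.1, 5.1 ($\beta<\beta_b$). The fourth gives subcases 3.2 ($\beta\le\beta_h$) and 4.2, 5.2 ($\beta\ge\beta_b$).

\medskip\noindent
\textbf{Case 6.} Let both members be of type I. The share
\[
\beta_n:=\frac{g_h}{g_h+g_b}=\frac{\beta_h}{1-\beta_b+\beta_h}
\]
lies strictly between $\beta_h$ and $\beta_b$, unless all three coincide. At this share the two targets have a common value $Y_n$, given as follows.
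\begin{itemize}
\item[6.1.] If $\beta_h<\beta_n<\beta_b$, then
\[
Y_n=d\left(\frac{ZB_1(m_2-1)}{g_h+g_b}\right)^{1/m_2}=d\left(\frac{1-\beta_n}{1-\beta_b}\right)^{1/m_2}>d .
\]
\item[6.2.] If $\beta_b<\beta_n<\beta_h$, then
\[
Y_n=d\left(\frac{ZC_1(m_1-1)}{g_h+g_b+Z/R}\right)^{1/m_1}
=d\left(\frac{g_b/(1-\beta_b)+Z/R}{g_b/(1-\beta_n)+Z/R}\right)^{1/m_1}<d .
\]
\end{itemize}
If the three shares coincide, then $Y_n=d$. For $\beta=\beta_n$, every feasible pair with $y_h^*+y_b^*=Y_n$ is an equilibrium of $G$, and also of $\widehat G$ when $y_b^*>0$. An interior equilibrium exists if and only if $\beta=\beta_n$ and $Y_n<\theta_h+\theta_b$.

\medskip\noindent
\textbf{Cases 7--9.} If the producer is of type U, the community is not created. The game $\widehat G$ then has the equilibrium $(\theta_h,0)$ if $g_h\ge0$ (case 7), and the equilibrium $(0,0)$ if $g_h<0$ (cases 8 and 9).
\end{theorem}

The next statement is not needed for Theorem \ref{main}. It supplies the equilibria that case 6 leaves undescribed.

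\begin{proposition}\label{all}
If $Y_i>Y_j$, the only equilibrium of $G$ is
\[
y_i^*=\min\{Y_i,\theta_i\},\qquad y_j^*=[Y_j-\theta_i]_j .
\]
If $Y_h=Y_b=Y$, the equilibria of $G$ are exactly the feasible pairs with sum $\min\{Y,\theta_h+\theta_b\}$.
\end{proposition}

\begin{remark}\label{reading}
Theorem \ref{main} makes two points of the original statement precise.

(i) Case 6 is worded in \cite{AFV} as though $\beta_n$ were the only share admitting an equilibrium. Taken literally this is false, by Proposition \ref{all}; Section 5 gives an example. The proof in \cite{AFV} derives $\beta=\beta_n$ under the hypothesis that the equilibrium is interior, and this is the assertion proved here.

(ii) The loss of the household's incentive at $y_b=0$, which defines $\widehat G$, is invoked in words in case 9 of \cite{AFV}. It cannot be omitted, since in $G$ a household of type I answers $y_b=0$ with a positive capacity. The producer, on the other hand, must compare its options through $J_b$. If its payoff at $y_b=0$ also lost the incentive term, an arbitrarily small turbine would be a profitable deviation in case 7. Cases 8 and 9 of \cite{AFV} divide the range $g_h<0$ into two parts with the same conclusion, so we have stated them together.
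\end{remark}

\subsection{Upper-level problem: a consequence for the coordinator}

In \cite{AFV} the coordinator selects $\beta$ to maximize the product of the members' gains over their stand-alone profits, and is taken to be confined to $\beta_n$ in case 6. Proposition \ref{all} shows that more choices are available. Within case 6, if $\beta<\beta_n$, then $\kappa_b<\kappa_h$ and so $Y_b>Y_h$. The producer installs $\min\{Y_b,\theta_b\}>0$, and the community is created. If $\beta>\beta_n$, then $Y_h>Y_b$, and an equilibrium creating the community exists exactly when $Y_b>\theta_h$. We do not pursue the optimization over these shares.

\section{Model application}

We give two illustrations, neither of which is used in the proofs.

The first is the Italian calibration of \cite{AFV}, with time in hours and capacity in MW. It has $\mu_d=-\sigma_d^2/2=-7.898\cdot10^{-4}$, $R=1.34247\cdot10^{-5}$, $Z=110$, $d=0.3$, $\theta_h=0.32$ and $\theta_b=0.2$, with $g_h>0$ and $g_b\approx-2.4\cdot10^4$. These values give $m_2\approx1.0167$, $a\approx0.0162$ and $\beta_b\approx0.819$. At the share $\beta=0.4765$ selected there, $\kappa_b\approx0.0056$ and $Y_b\approx0.85$. Case 4 yields $(y_h^*,y_b^*)=(0.32,0.2)$, in agreement with \cite{AFV}.

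The second concerns Remark \ref{reading}(i). Take $\mu_d=-\sigma_d^2/2$, $Z=R=\sigma_d^2$ and $d=1$. Then $m_1=-1$, $m_2=2$ and $S(y)=1-2y/3$ on $[0,1]$. Let $g_h=g_b=-1/5$, $\theta_h=1$ and $\theta_b=1/2$, so that $\beta_n=1/2$. At $\beta=2/5$ both members are of type I, with $Y_h=3/4$ and $Y_b=1$. The pair $(1/4,1/2)$ is therefore an equilibrium in which both invest, although $\beta\ne\beta_n$.

\section{Conclusions}

In the two-member model of \cite{AFV}, total capacity is a public good with a newsvendor revenue. Each member's behaviour is described by one target, which is infinite, zero, or a quantile of demand. The nine cases arise from the combinations of these three possibilities, and $\beta_n$ is the share at which two quantile targets agree.

The form of the best responses and the value of $\beta_n$ depend only on the fact that $S$ is continuous and decreases strictly from $1$ to $0$. They therefore carry over to any other demand model with this property, for which only the quantiles have to be recomputed.

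\appendix

\section{Appendix}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{tail}]
Let $T$ be exponential with parameter $R$ and independent of $W_d$, and define $S(y):=\P(D(T)>y)$. By Assumption \ref{tau} and Tonelli's theorem,
\[
w(y)=\int_0^\infty e^{-rt}\,\P(\tau>t)\,\E\min\{D(t),y\}\,dt
=\frac1R\,\E\min\{D(T),y\}=\frac1R\int_0^yS(u)\,du .
\]
Let $L:=\log(D(T)/d)$. For purely imaginary $z$, conditioning on $T$ and using \eqref{roots} gives
\[
\E e^{zL}=\frac{R}{R-\mu_dz-\sigma_d^2z^2/2}
=\frac{m_1m_2}{(m_1-z)(m_2-z)}
=a\,\frac{m_2}{m_2-z}+(1-a)\,\frac{m_1}{m_1-z}.
\]
If $\xi$ is a standard exponential variable, then $\E e^{z\xi/m}=m/(m-z)$. So the law of $L$ is the mixture, with weights $a$ and $1-a$, of the laws of $\xi/m_2>0$ and $\xi/m_1<0$. Hence $\P(L>x)=ae^{-m_2x}$ for $x\ge0$, and $\P(L\le x)=(1-a)e^{-m_1x}$ for $x\le0$. Taking $x=\log(y/d)$ gives \eqref{S}. The stated properties of $S$ follow, and $w'=S/R$ by continuity.

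It remains to translate the constants. At $z=1$, equation \eqref{roots} reads $r_d+\lambda=\frac12\sigma_d^2(1-m_1)(m_2-1)$, so $m_2>1$. At $z=m_k$ it gives $m_k(\mu_d+\sigma_d^2/2)-R=\frac12\sigma_d^2m_k(1-m_k)$. Substituting both into the definitions,
\[
RB_1=\frac{m_1}{(m_2-1)(m_2-m_1)},\qquad RC_1=\frac{m_2}{(m_1-1)(m_2-m_1)},
\]
which is \eqref{constants}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{best}]
Write $y=y_h+y_b$, and let $\kappa_i=-Rg_i/(Zs_i)$ for every type. By \eqref{payoff} and Lemma \ref{tail},
\begin{equation}\label{derivative}
\frac{\partial J_i}{\partial y_i}=\frac{Zs_i}{R}\big(S(y)-\kappa_i\big).
\end{equation}
The types P, I and U correspond to $\kappa_i\le0$, $0<\kappa_i<1$ and $\kappa_i\ge1$. For type I, formula \eqref{S} shows that the unique solution of $S(y)=\kappa_i$ is
\begin{equation}\label{quantile}
d\left(\frac{a}{\kappa_i}\right)^{1/m_2}\ \text{ if }\kappa_i<a,
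\qquad
d\left(\frac{1-a}{1-\kappa_i}\right)^{1/m_1}\ \text{ if }\kappa_i\ge a .
\end{equation}
By \eqref{constants} we have $a=-Rg_i/(Z\bar s_i)$, so $a/\kappa_i=s_i/\bar s_i$ and \eqref{quantile} equals $Y_i$. Since $S(d)=a$, the sign of $Y_i-d$ is that of $a-\kappa_i$, hence that of $s_i-\bar s_i$.

For all three types, then, \eqref{derivative} is positive when $y<Y_i$ and negative when $y>Y_i$. The unique maximizer of $J_i$ on $[0,\theta_i]$ is therefore $[Y_i-y_j]_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{best}, the equilibria of $G$ are the solutions of
\begin{equation}\label{system}
y_h=[Y_h-y_b]_h,\qquad y_b=[Y_b-y_h]_b .
\end{equation}

\emph{Cases 1--5.} A member of type P chooses $\theta_i$, and a member of type U chooses $0$, whatever the other does. Each of these cases has such a member. Substituting its choice into the other equation of \eqref{system} gives the table.

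\emph{Cases 7--9 and the creation criterion.} A producer of type U chooses $y_b=0$ in both games. In $\widehat G$ the household then maximizes the affine function $J_h^0$, which gives cases 7--9. It also follows that $y_b^*>0$ forces $g_b+Z(1-\beta)/R>0$. Since creation means $y_b^*>0$, this proves the criterion.

\emph{Case 6.} As $S$ is injective, \eqref{fractile} gives
\[
Y_h=Y_b\iff\frac{g_h}{\beta}=\frac{g_b}{1-\beta}\iff\beta=\beta_n .
\]
The two expressions for $\beta_n$ agree because $(\beta_h,1-\beta_b)$ is proportional to $(g_h,g_b)$. At the share $\beta_n$ we have $\kappa_h=\kappa_b=-R(g_h+g_b)/Z$. Adding the two type I inequalities shows that this number lies in $(0,1)$, so both members are of type I at $\beta_n$ too.

By Proposition \ref{best}, applied to each member at $\beta_n$, the three numbers
\[
Y_n-d,\qquad \beta_n-\beta_h,\qquad \beta_b-\beta_n
\]
have the same sign. This locates $\beta_n$ and compares $Y_n$ with $d$. In 6.1 and 6.2, the first formula is \eqref{quantile} with $\kappa_i=-R(g_h+g_b)/Z$, rewritten by \eqref{constants}. The second is \eqref{target} for $i=b$.

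At $\beta=\beta_n$, every feasible pair with sum $Y_n$ solves \eqref{system}, and such a pair can be chosen interior exactly when $Y_n<\theta_h+\theta_b$. Conversely, an interior solution of \eqref{system} satisfies $Y_h=y_h+y_b=Y_b$, so that $\beta=\beta_n$ and $Y_n<\theta_h+\theta_b$.

The assertions about $\widehat G$ in cases 1--6 hold because the two games have the same equilibria with $y_b>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{all}]
A feasible pair with sum $y$ solves \eqref{system} if and only if, for both members $k$,
\[
y<Y_k\ \Rightarrow\ y_k=\theta_k,\qquad\text{and}\qquad y>Y_k\ \Rightarrow\ y_k=0 .
\]
Suppose $Y_h=Y_b=Y$. Then $y>Y$ is impossible, since it would force $y=0$. The conditions thus say that $y=Y$ or $y=\theta_h+\theta_b<Y$, as claimed.

Now suppose $Y_i>Y_j$. At an equilibrium, $y_j>0$ implies $y\le Y_j<Y_i$, hence $y_i=\theta_i$ and $\theta_i<Y_j$. If $\theta_i\ge Y_j$, we must therefore have $y_j=0$ and $y_i=\min\{Y_i,\theta_i\}$. This pair is an equilibrium because $y_i\ge Y_j$. If $\theta_i<Y_j$, every best response of $j$ is positive, so we must have $y_i=\theta_i$ and $y_j=[Y_j-\theta_i]_j$. This pair is an equilibrium because its sum is at most $Y_j<Y_i$.
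\end{proof}

\end{document}
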